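\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\df}{\mathrm{df}}
\newcommand{\sso}{\mathrm{sso}}
\newcommand{\smo}{\mathrm{smo}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\go}{\mathtt{\$}}
\newcommand{\pspace}{\textsf{PSPACE}}
\newcommand{\sfm}{\textsc{fm(df$\to$sso)}}
\newcommand{\mfm}{\textsc{fm(df$\to$smo)}}
\newcommand{\step}[1]{\xrightarrow{#1}}

\begin{document}

\title{Saving one state by nondeterminism is PSPACE-hard in combinatorial filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
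\titlerunning{Saving one state by nondeterminism}
\institute{}
\maketitle

\begin{abstract}
A combinatorial filter is a finite transition system that turns a stream of observations into estimates or actions. Nondeterminism can make a filter smaller, even under \emph{output commitment}, the requirement that all tracings of a string give the same output. We show that detecting this saving remains hard at the widest polynomial gap. For every fixed $0<\eps<1$, it is \pspace-hard to distinguish an $N$-state deterministic filter that no nondeterministic filter improves by even one state from one that can be reduced to $N^\eps$ states with output commitment. This holds with two observations, two outputs, and inputs that assign exactly one output to every string, a class on which deterministic minimization takes polynomial time. We then isolate the cost of commitment. If inputs may reject strings and offer a choice of outputs, drawn from a set whose size depends only on $\eps$, the same gap is \pspace-hard for committed minimization even when an uncommitted solution with at most $N^\eps$ states is supplied. For such inputs it is also \pspace-hard for uncommitted minimization when committed filters are known to save nothing.
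\end{abstract}

\section{Introduction}

A deterministic finite automaton can be minimized quickly~\cite{hopcroft}, but the result may be far larger than a nondeterministic automaton for the same language. Jiang and Ravikumar~\cite{jr} showed that minimizing the nondeterministic automaton is \pspace-complete even when one starts from a deterministic one.

The same trade-off arises in robotics, where combinatorial filters~\cite{tovar} encode estimators and feedback plans, and where the number of states measures the memory a task needs. Deterministic filter minimization is \textsf{NP}-complete~\cite{okane,cover}, and its approximability is studied in~\cite{saberifar}. Minimization of nondeterministic input filters is \pspace-complete~\cite{nondet}. In~\cite{commit}, Zhang and Shell observed that a robot cannot take back an action. They introduced \emph{string single-output} filters, which may branch internally but commit to one output for each string. These are close relatives of self-verifying automata~\cite{dhrs,jp}.

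The main theorem of~\cite{commit} states that minimizing a deterministic filter is \pspace-complete, whether the result must be string single-output or may be arbitrary. The reduction given there establishes the hardness of \emph{checking} that one given filter simulates another. The filter to be simulated has a single state, so that reduction says nothing about how much compression can be found. The strongest approximation bounds we know of for deterministic inputs concern automata. Approximating the smallest nondeterministic automaton within $N^{1-\eps}$ is \textsf{NP}-hard~\cite{gh,chhk,ghw}, and there are bounds under cryptographic assumptions~\cite{gs}. They do not address commitment. They also leave room for an algorithm that finds a modest saving whenever an enormous one exists.

We show that, for filters, even the smallest saving is \pspace-hard to find. Fix $0<\eps<1$. Theorem~\ref{thm:main} says that it is \pspace-hard to tell whether an $N$-state deterministic filter is already minimal among all filters, or has a string single-output simulator with at most $N^\eps$ states. The inputs are Moore machines with two observations and two outputs. This proves the hardness stated in~\cite{commit} for the minimization problems themselves, and strengthens it to a gap that is optimal at both ends. The input size $N$ is the largest possible optimum, and $N^\eps$ cannot be replaced by $N^{o(1)}$ unless \pspace{} has subexponential-time algorithms.

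Zhang and Shell also looked for a difference in complexity between the two kinds of nondeterminism, and found one in the task of checking outputs. Theorem~\ref{thm:diff} treats minimization. It shows that each of the two problems retains the full gap when the optimum of the other is known to be as uninformative as possible: a tiny uncommitted simulator does not help to find a committed one, and knowing that commitment saves nothing does not help to find an uncommitted one. Here the inputs have partial languages and multi-output vertices, both allowed in~\cite{commit}, and the number of outputs depends on $\eps$.

Section~\ref{sec:example} describes the example behind the reductions. Sections~\ref{sec:hard} and~\ref{sec:diff} prove the two theorems.

\section{Basic definitions}

We use the model and terminology of~\cite{commit}, and write $[k]=\{1,\dots,k\}$.

\begin{definition}[filter~\cite{setlabel}]
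A \emph{filter} $\F=(V,V_0,Y,\tau,C,c)$ has finite sets of states $V$, initial states $V_0\subseteq V$, observations $Y$ and outputs $C$. The edge from $v$ to $v'$ bears the observations $\tau(v,v')\subseteq Y$, and the state $v$ bears a non-empty set of outputs $c(v)\subseteq C$.
\end{definition}

A \emph{tracing} of a string $s\in Y^*$ is a path whose edges bear the letters of $s$ in order. Unless another start is named, it begins in $V_0$, and then $s$ \emph{reaches} its last state. The language $\Lang(\F)$ consists of the strings that have a tracing, and $\F$ is \emph{complete} if $\Lang(\F)=Y^*$. We write $\mathcal{C}(\F,s)$ for the union of $c(v)$ over the states $v$ reached by $s$. Unreachable states are always deleted.

A filter is \emph{tracing-deterministic} if it has one initial state and at most one edge leaves each state under each observation. It is \emph{vertex single-output} if $|c(v)|=1$ for all $v$. It is \emph{string single-output} if $|\mathcal{C}(\F,s)|=1$ for all $s\in\Lang(\F)$.

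\begin{definition}[output simulation~\cite{okane}]
A filter $\HH$ \emph{output simulates} $\F$, or is a \emph{simulator} of $\F$, if $\Lang(\F)\subseteq\Lang(\HH)$ and $\mathcal{C}(\HH,s)\subseteq\mathcal{C}(\F,s)$ for all $s\in\Lang(\F)$.
\end{definition}

Languages are prefix-closed, so a tracing in $\HH$ of a string of $\Lang(\F)$ must give a permitted output at every step. We may assume that a simulator is vertex single-output, uses only the observations of $\F$, and has only states reached by strings of $\Lang(\F)$. Deleting the surplus preserves simulation, tracing-determinism and the string single-output property.

Let $\df(\F)$, $\sso(\F)$ and $\smo(\F)$ be the least number of states in a simulator of $\F$ that is, respectively, tracing-deterministic, string single-output, or unrestricted. If $\F$ is tracing-deterministic with $N$ states, then
\[
\smo(\F)\le\sso(\F)\le\df(\F)\le N.
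\]

\begin{center}
\fbox{\parbox{0.94\textwidth}{\textbf{Problems: \sfm{} and \mfm}\\[2pt]
\emph{Input:} A tracing-deterministic filter $\F$ and an integer $m$.\\
\emph{Output:} Whether $\sso(\F)\le m$, respectively whether $\smo(\F)\le m$.}}
\end{center}

\section{An example leading to our key definition}\label{sec:example}

\subsection{A filter that adds up a polynomial}

Let $2\le d\le k$, and let $q>k(d-1)$ be prime. Let $\Poly$ be the set of polynomials $x(X,Z)$ over $\Fq$ of degree less than $d$ in each variable, so $|\Poly|=q^{d^2}$. Take the $d^2$ monomials as observations. Every $x\in\Poly$ is the sum of some string $u_x$ of monomials.

Consider a filter that must report, on a final observation, whether the sum is zero. Every simulator needs $q^{d^2}$ states. Indeed, fix for each $x$ a tracing of $u_xu_{-x}$ that goes on to report zero. If the tracings for $x\ne x'$ were in the same state after $u_x$ and $u_{x'}$, then $u_{x'}u_{-x}$ could report zero too. This is the fooling-set argument~\cite{birget,glaister}.

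Much less memory is needed to follow one \emph{row} $x(j,Z)$, with $j\in[k]$, or one \emph{column} $x(X,\rho)$, with $\rho\in\Fq$. Either takes $q^d$ states. Put
\[
J(x)=\{j\in[k] : x(j,Z)=0\}.
\]
One row can confirm that $j\in J(x)$. The next lemma, a standard use of polynomial fingerprints, shows that one column can exclude all the other $j$ at once.

\begin{lemma}[rows and columns]\label{lem:poly}
For all $x\in\Poly$ and $\rho\in\Fq$, we have $J(x)\subseteq J(x(X,\rho))$. If $x\ne0$, then $|J(x)|<d$, and some $\rho$ satisfies $x(X,\rho)\ne0$ and $J(x(X,\rho))=J(x)$.
\end{lemma}
\begin{proof}
The inclusion is immediate. If $x\neq0$, the coefficient of some power of $Z$ is a non-zero polynomial in $X$ of degree less than $d$. It vanishes on $J(x)$, so $|J(x)|<d$. Each row outside $J(x)$ has at most $d-1$ roots. Since $k(d-1)<q$, some $\rho$ is a root of none of them. There is at least one such row, because $k\ge d$, so this column is non-zero.
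\end{proof}

Our reductions attach an automaton to each row. A deterministic filter can afford to run the automata of all vanishing rows, since there are fewer than $d$ of them when $x\neq0$. The case $x=0$ will be needed separately only if all $k$ automata accept a common word.

\subsection{Three profiles}

An example in~\cite{commit} has $\df$, $\sso$ and $\smo$ equal to $23$, $22$ and $21$. We are concerned with the extreme ways in which these numbers can differ.

\begin{definition}[profiles]
Fix $0<\eps<1$. A tracing-deterministic filter with $N$ states has \emph{profile} I, II or III if it satisfies the corresponding row below.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c}
profile & $\df$ & $\sso$ & $\smo$\\\hline
I & $N$ & $N$ & $N$\\
II & $N$ & $N$ & $\le N^\eps$\\
III & $N$ & $\le N^\eps$ & $\le N^\eps$
\end{tabular}
\end{center}
\end{definition}

We shall prove that any two profiles are \pspace-hard to distinguish, under polynomial-time many-one reductions.

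\section{Hardness of \sfm{} and \mfm}\label{sec:hard}

We reduce from the following problem. Its complement, in the form of universality of a union, is also the starting point of reductions in~\cite{jr,nondet}.

\begin{lemma}[Kozen~\cite{kozen}]\label{lem:kozen}
Given complete deterministic automata $A_1,\dots,A_k$ over an alphabet $\Sigma$, it is \pspace-complete to decide whether they have a \emph{common word}, that is, a word accepted by all of them.
\end{lemma}

Fix constants $d\ge2$ and $g\ge1$. In this section $g=1$. Constants hidden by $O(\cdot)$ may depend on $d$ and $g$. By repeating automata, assume $k\ge d$. Let $Q$ be the disjoint union of their state sets, with transition function $\delta$, initial states $s_1,\dots,s_k$, and set of accepting states $\Acc$. Put $n=|Q|+|\Sigma|$, and let $q$ be the least prime greater than $gn^d$. Then $k(d-1)<q\le2gn^d$, so Lemma~\ref{lem:poly} applies. Put
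\[
\Sets=\{S\subseteq Q:|S|<d\},\qquad S(x)=\{s_j:j\in J(x)\}.
\]
We have $|\Sets|\le n^d$, and $S(x)\in\Sets$ whenever $x\ne0$.

\subsection{The input filter and a small candidate simulator}

The states of the filter $\F$ fall into three \emph{zones}, which can be told apart by their outputs.
\begin{itemize}
\item The \emph{front} is $\Poly$, with output $(0,0)$. The initial state is the zero polynomial.
\item The \emph{middle} is $\Sets\cup\{\top\}$, with output $(0,1)$.
\item There are two \emph{sinks} $b\in\{0,1\}$, with outputs $(1,b)$.
\end{itemize}
The observations are the monomials, a letter $\go$, the letters of $\Sigma$, and the \emph{tests}. Each test has a \emph{target}: the test $\#$ has target $\Acc$, and for each $T\in\Sets$ there is a test $?_T$ with target $T$. The edges are as follows.
\begin{enumerate}
\item In the front, a monomial is added to $x$. The letter $\go$ leads from $x\ne0$ to $S(x)$, and from $0$ to $\top$.
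\item A letter $\sigma\in\Sigma$ leads from $S$ to $\delta(S,\sigma)$.
\item A test with target $T$ leads from $S$ to sink $0$ if $S\subseteq T$, and to sink $1$ otherwise. Every test leads from $\top$ to sink $1$.
\item In all other cases the observation is a self-loop.
\end{enumerate}
Thus $\F$ is complete, tracing-deterministic and vertex single-output. It has $O(q)$ observations and is computable in polynomial time. Let $N\ge q^{d^2}$ be its number of reachable states. Both sinks are among them.

A string that reaches a sink has a \emph{sum} $x$, the last state visited in the front. It also has a \emph{word} $w\in\Sigma^*$, formed by the letters of $\Sigma$ read in the middle, and a \emph{deciding test}, on which it leaves the middle.

The filter $\G$ has the same zones, outputs and sinks, and ignores the same observations in each zone. It consists of the following branches, each with its own initial state.
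\begin{itemize}
\item The \emph{row branch} $j\in[k]$ stores row $j$ of the current sum. It has a $\go$-edge only if that row is zero, and then enters the middle state $s_j$. It follows $\delta$ on $Q$. From $v\in Q$, a test with target $T$ leads to sink $1$ if $v\notin T$, and has no edge otherwise.
\item The \emph{column branch} $\rho\in\Fq$ stores the column $z=x(X,\rho)$. It has a $\go$-edge only if $z\ne0$, and then enters the middle state $S(z)$. It follows $\delta$ on $\Sets$. From $S$, a test with target $T$ leads to sink $0$ if $S\subseteq T$, and has no edge otherwise.
\end{itemize}
The branches share their middle states, so $\G$ has at most $(k+q)q^d+|Q|+|\Sets|+2=O(q^{d+1})$ states.

\begin{lemma}[the small filter]\label{lem:G}
\begin{enumerate}
\item[(a)] Every tracing in $\G$ ends with the output that $\F$ gives to the same string.
\item[(b)] Every string has a tracing in $\G$, except possibly those with sum $0$, deciding test $\#$, and a word common to all the automata.
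\end{enumerate}
In particular, if there is no common word, then $\G$ is a string single-output simulator of $\F$.
\end{lemma}
\begin{proof}
(a) A tracing in $\G$ is always in the same zone as $\F$, so only the sinks need checking. Let the string have sum $x$, word $w$, and a deciding test with target $T$. If row branch $j$ reaches sink $1$, then $j\in J(x)$ and $\delta(s_j,w)\notin T$. Whether or not $x=0$, the filter $\F$ also reaches sink $1$. If a column branch with column $z$ reaches sink $0$, then $z\ne0$, so $x\ne0$. By Lemma~\ref{lem:poly}, $\delta(S(x),w)\subseteq\delta(S(z),w)\subseteq T$, so $\F$ reaches sink $0$.

(b) A string that has not reached a sink of $\F$ can be extended by $\go\,?_\varnothing$, so it suffices to treat strings that have. Suppose $x\ne0$. If $\F$ reaches sink $1$, use a row $j\in J(x)$ with $\delta(s_j,w)\notin T$. If it reaches sink $0$, use the column given by Lemma~\ref{lem:poly}. Now suppose $x=0$. All $k$ row branches enter the middle, where they occupy $k\ge d$ distinct states. One of these lies outside $T$ if $T\in\Sets$. If the test is $\#$, one lies outside $T$ unless $w$ is a common word.
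\end{proof}

The tests $?_T$ cost $\G$ nothing, but they make every middle state of $\F$ indispensable. They play the role of the state-identifying sequences of conformance testing~\cite{ly}.

\begin{lemma}[no state can be saved]\label{lem:lower}
We always have $\df(\F)=N$. If there is a common word, then $\smo(\F)=N$.
\end{lemma}
\begin{proof}
Let $\HH$ be a simulator. Its outputs assign each of its states to a zone, and we count zone by zone. It has a state for each of the two sink outputs.

For each middle state $S\in\Sets$ of $\F$, choose a string $\alpha_S$ that reaches it. Fix a tracing of $\alpha_S\,?_S$ in $\HH$, and let $p_S$ be its state after $\alpha_S$. This tracing ends with output $(1,0)$. If $p_S=p_{S'}$, then $\alpha_{S'}\,?_S$ also has a tracing with that output, so $S'\subseteq S$. By symmetry $S=S'$. A state reached by the string $\go$ differs from every $p_S$, because $\go\,?_S$ must give $(1,1)$. So $\HH$ has at least as many middle states as $\F$.

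Suppose $\HH$ is tracing-deterministic, and let $x\ne x'$. The continuation $u_{-x}\,\go\,?_{S(x'-x)}$ gives $(1,1)$ after $u_x$ and $(1,0)$ after $u_{x'}$. Hence the strings $u_x$ reach $|\Poly|$ distinct front states.

Suppose instead that $w$ is a common word, with $\HH$ arbitrary. Fix a tracing of $u_xu_{-x}\,\go\,w\,\#$ for each $x$. It ends with $(1,1)$. For $x'\ne x$, the string $u_{x'}u_{-x}\,\go\,w\,\#$ must give $(1,0)$. Hence the states of the chosen tracings after $u_x$ are again $|\Poly|$ distinct front states.
\end{proof}

\subsection{Passing to a binary alphabet}

An encoding that wasted even one state would destroy profile I. The following one multiplies all three optima by exactly the same number.

\begin{lemma}[exact binary encoding]\label{lem:binary}
Let $\F$ be any tracing-deterministic filter with $N$ states and $M\ge7$ observations. Suppose that each $c(v)$ has the form $\{b(v)\}\times B(v)$, where $b(v)\in\{0,1\}$, $B(v)\subseteq C_0$ and $\{0,1\}\subseteq C_0$. In polynomial time one can construct a tracing-deterministic filter $\widehat\F$ with $MN$ states, two observations and outputs in $C_0$, such that
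\[
\mu(\widehat\F)=M\,\mu(\F)\qquad\text{for }\mu\in\{\df,\sso,\smo\}.
\]
If $\F$ is complete, or vertex single-output, then so is $\widehat\F$.
\end{lemma}
\begin{proof}
Number the observations $o_0,\dots,o_{M-1}$. The states of $\widehat\F$ are the pairs $(v,i)$ with a \emph{pointer} $i\in\mathbb{Z}_M$, which starts at $0$. The observation $\mathtt0$ increments the pointer. The observation $\mathtt1$ keeps the pointer and moves $v$ along its $o_i$-edge, if it has one. The outputs of $(v,0),\dots,(v,M-1)$ are
\[
\{1\},\ \{1\},\ \{0\},\ \{b(v)\},\ \{0\},\ B(v),\ \{0\},\ \dots,\ \{0\}.
\]
Apply the same construction to a simulator of $\F$. A binary string determines a pointer value and a string over $Y$, and the tracings of the two strings correspond. So the result is a simulator of $\widehat\F$ of the same class, and $\mu(\widehat\F)\le M\mu(\F)$.

Conversely, let $\HH$ simulate $\widehat\F$. Let $U_i$ consist of the states that are reached by a string of $\Lang(\widehat\F)$ with pointer value $i$, and from which $\mathtt0^M$ has a tracing. Along such a tracing, two consecutive outputs equal $1$ exactly once, namely at pointer values $0$ and $1$. The tracing therefore determines $i$, and the sets $U_i$ are disjoint.

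We turn each $U_i$ into a simulator $\HH_i$ of $\F$. Put $\kappa(o_j)=\mathtt0^{M+e}\,\mathtt1\,\mathtt0^{M-e}$, where $e=(j-i)\bmod M$, and extend $\kappa$ to strings. The initial states of $\HH_i$ are those of $U_i$ reached by $\mathtt0^i$. There is an $o_j$-edge from $p$ to $p'$ when $\kappa(o_j)$ has a tracing from $p$ to $p'$ in $\HH$. For each $p\in U_i$, fix a tracing of $\mathtt0^M$ from $p$. The output of $p$ is the pair of outputs at its first visits to pointer values $3$ and $5$.

Let $s\in\Lang(\F)$. The string $\mathtt0^i\kappa(s)\mathtt0^M$ has a tracing in $\HH$. Every code word begins with $\mathtt0^M$, so this tracing is in $U_i$ before and after each code word. Hence $s\in\Lang(\HH_i)$. If $s$ reaches $v$ in $\F$ and $p$ in $\HH_i$, then $\mathtt0^i\kappa(s)$ reaches $(v,i)$ in $\widehat\F$ and $p$ in $\HH$. So the output of $p$ lies in $\{b(v)\}\times B(v)$.

If $\HH$ is tracing-deterministic, so is $\HH_i$. If $\HH$ is string single-output, then two states reached by one string in $\HH_i$ have their outputs read from tracings of one string in $\HH$, and these agree. Thus $|U_i|\ge\mu(\F)$ for every $i$.
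\end{proof}

\subsection{Complexity of the minimization problems}

\begin{theorem}\label{thm:main}
For every fixed $0<\eps<1$, it is \pspace-hard to distinguish profile I from profile III. This holds for complete, tracing-deterministic, vertex single-output filters with two observations and two outputs.
\end{theorem}
\begin{proof}
Choose $d\geq2$ with $d+6\le\eps d^2$. Given the automata, output $\widehat\F$, using Lemma~\ref{lem:binary} with $C_0=\{0,1\}$ and $M=O(q)$. It has $\widehat N=MN\ge q^{d^2}$ states, and $\df(\widehat\F)=\widehat N$ by Lemma~\ref{lem:lower}. If there is a common word, the same lemma gives $\smo(\widehat\F)=\widehat N$. If there is none, Lemma~\ref{lem:G} gives
\[
\sso(\widehat\F)=O(q^{d+2})\le q^{d+6}\le\widehat N^{\eps}
\]
once $n$ exceeds a constant, which padding the automata ensures. Now apply Lemma~\ref{lem:kozen}.
\end{proof}

These inputs are Moore machines, so their deterministic minimizers are computable in polynomial time~\cite{hopcroft}. With one observation, the nondeterministic problems are also in \textsf{P}~\cite{commit}, and with one output they are trivial.

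\begin{corollary}\label{cor:main}
Both \sfm{} and \mfm{} are \pspace-complete. Moreover, the following hold on the inputs of Theorem~\ref{thm:main}, for every fixed $0<\eps<1$.
\begin{enumerate}
\item[(a)] Approximating $\sso$ or $\smo$ within a factor $N^{1-\eps}$ is \pspace-hard.
\item[(b)] Unless $\mathsf{P}^{\mathsf{NP}}=\pspace$, no polynomial-time algorithm with a SAT oracle always returns a simulator and saves at least one state whenever $\sso\le N^\eps$.
\item[(c)] The theorem does not hold with $N^{o(1)}$ in place of $N^\eps$, unless every language in \pspace{} is decidable in time $2^{O(n^\beta)}$ for every $\beta>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Hardness and (b) are immediate, and (a) follows by using the theorem with $\eps/2$.

For membership we argue as in~\cite{nondet,commit}. Assume $m<N$ and enumerate the vertex single-output candidates $\HH$ with at most $m$ states. A candidate fails to simulate $\F$ exactly when some string reaches a state $v$ of $\F$ and a set of states of $\HH$ that is empty or has an output outside $c(v)$. It fails to be string single-output exactly when some string reaches a set with two outputs. These are reachability questions in graphs with at most $N2^m$ vertices, and take polynomial space.

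With two observations and two outputs, this procedure can be run in time $2^{O(m^2)}N^{O(1)}$. For any fixed $0<\beta'<1$ and all large $N$, taking $m=\lfloor N^{\beta'}\rfloor$ separates optimum $N^{o(1)}$ from optimum $N$. Composing with a polynomial-time reduction gives (c).
\end{proof}

\section{Differences between committed and general minimization}\label{sec:diff}

Every simulator of a Moore machine is string single-output, so profile II cannot occur among the inputs used so far. To obtain it, we add a task that is easy when different tracings may give different answers, and hard when they must agree.

From now on $g=4^{d^4}+1$, and $q$ is chosen accordingly. Let $e_1,\dots,e_g$ be the unit vectors of $\Fq^g$, and let $W$ be the space of vectors whose coordinates sum to zero. The \emph{transfers} $e_i-e_1$, for $2\le i\le g$, generate $W$. Starting from $e_1$ and adding transfers always leaves a non-zero vector $y$. The task is to name a non-zero coordinate of $y$. An uncommitted filter can guess a coordinate and follow only that one.

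\subsection{Why a non-zero coordinate is hard to commit to}

The first lemma finds a group inside an arbitrary filter. It draws on the classical description of groups of binary relations~\cite{mp}; we prove the form we need.

\begin{lemma}[loops]\label{lem:loops}
Let $U$ be a set of states of a filter. Suppose some of its observations are vectors that generate a finite $\Fq$-vector space $E$. There are a finite $q$-group $\Gamma$, a surjective homomorphism $\pi:\Gamma\to E$, and strings $u_\gamma$ of these observations with sum $\pi(\gamma)$, such that the following holds. Write $p\step{\gamma}p'$ if $u_\gamma$ has a tracing from $p$ to $p'$ within $U$. Whenever $p\step{\gamma}p'$, there is $r\in U$ such that
\begin{enumerate}
\item[(a)] $p\step{1}r\step{\gamma}p'$;
\item[(b)] $\Lambda_r=\{\lambda:r\step{\lambda}r\}$ is a subgroup of $\Gamma$ of index at most $|U|$;
\item[(c)] $p\step{\lambda\gamma}p'$ for every $\lambda\in\Lambda_r$.
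\end{enumerate}
\end{lemma}
\begin{proof}
Associate with each string its sum and the relation on $U$ given by its tracings within $U$. These pairs form a finite semigroup that maps onto $E$. Let $\Gamma$ be a minimal subsemigroup that still maps onto $E$, and let $\pi$ be this map. If $e\in\Gamma$ is idempotent, then $\pi(e)=0$, so $e\Gamma e$ maps onto $E$ and equals $\Gamma$. Thus every idempotent is the identity. Every element has an idempotent power, so $\Gamma$ is a group. A Sylow $q$-subgroup also maps onto $E$, so $\Gamma$ is a $q$-group. Choose $u_\gamma$ to represent $\gamma$. Then $\step{\gamma\gamma'}$ is the composition of $\step{\gamma}$ and $\step{\gamma'}$.

Since $\gamma=1^{|U|}\gamma$, the step $p\step{\gamma}p'$ splits into $|U|$ steps $\step{1}$ followed by one step $\step{\gamma}$. Some state $r$ occurs twice before the last step. This gives (a) and $r\step{1}r$, and (c) follows by composition. The set $\Lambda_r$ is non-empty and closed under products, so it is a subgroup. For each $\xi\in\Gamma$, use $1=\xi\xi^{-1}$ to choose $r_\xi\in U$ with $r\step{\xi}r_\xi\step{\xi^{-1}}r$. If $r_\xi=r_\zeta$, then $\xi\zeta^{-1}\in\Lambda_r$. Hence $\Lambda_r$ has at most $|U|$ right cosets.
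\end{proof}

The second lemma adapts the familiar argument that turns disjoint certificates into a short protocol or decision tree~\cite{auy,bi}. We combine it with an adversary for linear queries. Finding a non-zero coordinate by such queries is studied in~\cite{cs}.

\begin{lemma}[no canonical coordinate]\label{lem:search}
Let $\Gamma$ be a finite $q$-group and $\pi:\Gamma\to W$ a surjective homomorphism, and put $y(\gamma)=e_1+\pi(\gamma)$. Let $f:\Gamma\to[g]$ be such that coordinate $f(\gamma)$ of $y(\gamma)$ is always non-zero. Suppose that for each $\gamma$ there is a subgroup $\Lambda$ of index at most $q^D$ with $f$ constant on $\Lambda\gamma$, where $D\geq0$ is an integer. Then $g\le4^{D^2}$.
\end{lemma}
\begin{proof}
Call an affine subspace $A\subseteq\Fq^g$ \emph{$m$-open} if, for each $I\subseteq[g]$ with $|I|\le m$, the set $A_I=\{y\in A:y_i=0\text{ for all }i\in I\}$ is non-empty. We use two facts.
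\begin{enumerate}
\item[(i)] If $A$ is $(m+1)$-open, then $A_{\{i\}}$ is $m$-open. This is immediate.
\item[(ii)] If $A$ is $2m$-open and $\psi$ is a linear form, then $A\cap\psi^{-1}(t)$ is $m$-open for some $t\in\Fq$. Indeed, on each $A_I$ with $|I|\le m$, the form is either constant or onto $\Fq$. Any two of these sets meet, so all the constants agree. Take $t$ to be their common value, or any value if there are none.
\end{enumerate}

Say that a right coset $K$ of a subgroup $\Delta$ has \emph{level} $h$ if $y(K)$ is $4^{h^2}$-open and each $\gamma\in K$ has a subgroup $\Lambda\le\Delta$ with $[\Delta:\Lambda]\le q^h$ and $f$ constant on $\Lambda\gamma$. We show by induction on $h$ that no coset has level $h$. At level $0$, the function $f$ has a constant value $i$ on $K$, whereas some point of $y(K)$ vanishes at $i$. This is impossible.

Let $K$ have level $h\ge1$. Take one of the given cosets $\Lambda_0\gamma_0\subseteq K$, and let $i$ be the value of $f$ on it. The subspace $\pi(\Lambda_0)$ has codimension at most $h$ in $\pi(\Delta)$. Applying (ii) at most $h$ times gives a translate $A\subseteq y(K)$ of $\pi(\Lambda_0)$ that is $(4^{h^2}/2^h)$-open. Since $4^{h^2}/2^h\ge4^{(h-1)^2}+1$, fact (i) shows that $A_{\{i\}}$ is $4^{(h-1)^2}$-open. Choose $\gamma_1\in K$ with $y(\gamma_1)\in A_{\{i\}}$, and put
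\[
\Delta'=\{\lambda\in\Lambda_0:\pi(\lambda)_i=0\},\qquad K'=\Delta'\gamma_1\subseteq K.
\]
Then $y(K')=A_{\{i\}}$.

Let $\gamma\in K'$, with its given subgroup $\Lambda\le\Delta$. As $y(\gamma)_i=0$, we have $f(\gamma)\ne i$, so $\Lambda\gamma$ and $\Lambda_0\gamma_0$ are disjoint. Hence the element $\gamma_0\gamma^{-1}$ of $\Delta$ is not in $\Lambda_0\Lambda$. It follows that $|\Lambda_0||\Lambda|/|\Lambda_0\cap\Lambda|<|\Delta|$, and so
\[
[\Delta':\Delta'\cap\Lambda]\le[\Lambda_0:\Lambda_0\cap\Lambda]<[\Delta:\Lambda]\le q^h.
\]
All indices are powers of $q$, so the first is at most $q^{h-1}$. Thus $K'$ has level $h-1$, contrary to the induction hypothesis.

Finally, $y(\Gamma)$ contains every unit vector, so it is $(g-1)$-open. Since $\Gamma$ does not have level $D$, we get $g-1<4^{D^2}$.
\end{proof}

\subsection{Asking for both answers, or for either}

We extend $\F$ in two ways. On the test $\#$, the filter $\F_\wedge$ will ask for both the bit computed by $\F$ and a coordinate. The filter $\F_\vee$ will accept either one. Each filter checks just one coordinate, selected by the sum $x$. A simulator that forgets $x$ cannot know which.

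Order the monomials and fix a surjection $\Fq\setminus\{0\}\to[g]$. For $x\ne0$, let $\iota(x)$ be the image of the first non-zero coefficient of $x$. Then
\begin{equation}\label{eq:line}
\text{$\iota$ takes every value in $[g]$ on the non-zero multiples of any $x\ne0$.}
\end{equation}
For $b\in\{0,1\}$ and $I\subseteq[g]$ with $|I|\ge g-1$, define the sets of \emph{answers}
\[
B_\wedge(b,I)=\{(b,i):i\in I\},\qquad B_\vee(b,I)=\{(b,*)\}\cup\{(*,i):i\in I\}.
\]
Fix $\circ\in\{\wedge,\vee\}$, and let $\BB$ be the family of the $2(g+1)$ sets $B_\circ(b,I)$. The elements of $[g]\cup\BB$ are called \emph{labels}. Each label $\ell$ has a non-zero linear form $\varphi_\ell$ on $W$. For $i\in[g]$ it is the $i$-th coordinate; these forms are pairwise independent because $g\ge3$. For the labels in $\BB$ choose any pairwise independent forms, which is possible because $\dim W\ge2$ and $q>2(g+1)$.

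The filter $\F_\circ$ has the front and sinks of $\F$, and two other zones.
\begin{itemize}
\item The \emph{middle} consists of $\top$ and the triples $(S,i,a)\in\Sets\times[g]\times\Fq$, with output $(0,1)$.
\item The \emph{display} consists of the triples $(\varnothing,B,a)$ with $B\in\BB$ and $a\in\Fq$. Such a state has the output set $\{1\}\times B$.
\end{itemize}
The transfers become observations, and the tests $?_T$ are replaced by \emph{probes} $?_{T,\ell,a'}$, for $T\in\Sets$, labels $\ell$, and $a'\in\Fq$. The edges are as follows.
\begin{enumerate}
\item Monomials act on the front as before. The letter $\go$ leads from $0$ to $\top$, and from $x\ne0$ to $(S(x),i,(e_1)_i)$ with $i=\iota(x)$.
\item In the middle, $\Sigma$ acts on the component $S$ as before. In the middle and the display, a transfer $t$ leads from $(S,\ell,a)$ to $(S,\ell,a+\varphi_\ell(t))$.
\item The test $\#$ leads from a middle state to $(\varnothing,B_\circ(b,I),0)$. Here $b=0$ if that state is $(S,i,a)$ with $S\subseteq\Acc$, and $b=1$ otherwise. Also $I=[g]\setminus\{i\}$ if that state is $(S,i,0)$, and $I=[g]$ otherwise.
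\item The probe $?_{T,\ell,a'}$ leads from $(S,\ell,a)$ to sink $0$ if $S\subseteq T$ and $a=a'$, and to sink $1$ otherwise. It has no edge from a triple with a different label. From $\top$ it leads to sink $1$ if $\ell\in[g]$, and has no edge otherwise.
\item In all other cases the observation is a self-loop.
\end{enumerate}
There are $O(q^2)$ observations. The middle has at most $1+gn^dq<q^2$ states, and the display at most $2(g+1)q<q^2$. The number $N_\circ$ of reachable states therefore satisfies $q^{d^2}\le N_\circ<q^{d^2+1}$.

For a string, let $y$ be $e_1$ plus the transfers read in the middle. While $\F_\circ$ is in a middle state $(S,i,a)$, we have $a=y_i$.

\begin{lemma}[small simulators]\label{lem:small}
One can always construct, in polynomial time, a simulator of $\F_\vee$ with $O(q^{d+3})$ states. If there is no common word, then $\smo(\F_\wedge)$ and $\sso(\F_\vee)$ are $O(q^{d+3})$.
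\end{lemma}
\begin{proof}
We describe three filters that differ only in their treatment of $\#$. Each has the zones of $\F_\circ$. A tracing starts by choosing an index $i\in[g]$ and a label $\ell$. Until it leaves the middle, it follows a tracing of $\G$, omitting transfers and reading $?_{T,\ell',a'}$ as $?_T$. It stores $y_i$ and a register $a$. If $\ell\in[g]$, then $a=y_\ell$. If $\ell\in\BB$, then $a$ is $\varphi_\ell$ of the sum of the transfers read in the display.

In the middle or the display, the probe $?_{T,\ell',a'}$ has an edge only if $\ell'=\ell$ and $\ell$ is a label of that zone. In the display, it leads to sink $0$ if $a=a'$, and to sink $1$ otherwise. In the middle, it also requires an edge of $\G$. It then leads to sink $0$ if $\G$ goes to sink $0$ and $a=a'$, and to sink $1$ otherwise.

On reading $\#$ in the middle, the filter enters the display and keeps one answer for as long as it stays there.
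\begin{itemize}
\item $\HH_{\rm both}$ requires that $\G$ go to a sink $b$ and that $y_i\ne0$. It answers $(b,i)$.
\item $\HH_{\rm bit}$ requires that $\G$ go to a sink $b$. It answers $(b,*)$.
\item $\HH_{\rm index}$ requires only that $y_i\ne0$. It answers $(*,i)$.
\end{itemize}
Each filter stores a state of $\G$, two field elements and a bounded amount of other data, so it has $O(q^{d+3})$ states.

Compare $\HH_{\rm both}$ with $\F_\wedge$, and the other two with $\F_\vee$. By Lemma~\ref{lem:G}(a), a bit supplied by $\G$ on $\#$ is the bit of rule~3. An index with $y_i\ne0$ belongs to the set $I$ of that rule. A probe that has an edge from a triple of $\F_\circ$ bears that triple's label, so the two registers agree. In the middle, Lemma~\ref{lem:G}(a) also shows that $\G$ decides $S\subseteq T$ correctly, and can only go to sink $1$ when $\F_\circ$ is in $\top$. So all outputs on $\Lang(\F_\circ)$ are permitted.

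To trace a string of $\Lang(\F_\circ)$, let $\ell$ be the label of the probe that leads to a sink, if there is one. Let $i$ be a non-zero coordinate of the final value of $y$. The required tracing of $\G$ exists by Lemma~\ref{lem:G}(b) when there is no common word. For $\HH_{\rm index}$ it always exists, since $\G$ is not asked to process the deciding test $\#$.

Finally, $\HH_{\rm bit}$ is string single-output on its whole language. A string determines the zone. By Lemma~\ref{lem:G}(a), it determines any sink reached by $\G$. It also determines the register consulted by a probe, because the probe names its label.
\end{proof}

As before, the outputs of a simulator assign its states to zones.

\begin{lemma}[no saving outside the front]\label{lem:zones}
In each zone other than the front, every simulator $\HH$ of $\F_\circ$ has at least as many states as $\F_\circ$.
\end{lemma}
\begin{proof}
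This is clear for the sinks. Fix the middle or the display, and let $U$ be the set of states of $\HH$ in that zone. We may assume $|U|<q^2$. Apply Lemma~\ref{lem:loops} to $U$ and the transfers, with $E=W$.

For each reachable state $\theta=(S,\ell,a)$ of $\F_\circ$ in the zone, choose a string $\alpha_\theta$ that reaches it, and write $?_\theta$ for $?_{S,\ell,a}$. The string $\alpha_\theta u_1\,?_\theta$ has a tracing in $\HH$, which ends with $(1,0)$. Apply the lemma to its segment $u_1$. This gives a state $r_\theta\in U$ that is reached by $\alpha_\theta u_1$, and from which $u_1\,?_\theta$ can lead to $(1,0)$. For $\lambda\in\Lambda_{r_\theta}$, the string $\alpha_\theta u_1u_\lambda u_1\,?_\theta$ is in $\Lang(\F_\circ)$ and can also give $(1,0)$. Therefore
\[
\pi(\Lambda_{r_\theta})\subseteq\ker\varphi_\ell.
\]

Suppose $r_\theta=r_{\theta'}$, where $\theta'=(S',\ell',a')$. If $\ell\ne\ell'$, the two forms are independent. Then $\Lambda_{r_\theta}$ has index at least $q^2>|U|$, which is impossible. So $\ell=\ell'$. Now $\alpha_{\theta'}u_1u_1\,?_\theta$ is in $\Lang(\F_\circ)$ and can give $(1,0)$. Hence $S'\subseteq S$ and $a'=a$, and by symmetry $\theta=\theta'$.

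In the middle, a state reached by the string $\go$ differs from every $r_\theta$, since $\go\,u_1\,?_\theta$ must give $(1,1)$. This accounts for $\top$.
\end{proof}

\begin{lemma}[no saving in the front]\label{lem:front}
We always have $\df(\F_\vee)=N_\vee$ and $\sso(\F_\wedge)=\df(\F_\wedge)=N_\wedge$. If there is a common word, then $\smo(\F_\wedge)=N_\wedge$ and $\sso(\F_\vee)=N_\vee$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:zones}, a simulator with fewer than $N_\circ$ states has fewer than $|\Poly|$ front states. Two of the claims then follow as in Lemma~\ref{lem:lower}. For a tracing-deterministic simulator, separate $u_x$ from $u_{x'}$ by $u_{-x}\,\go\,?_\theta$, where $\theta$ is the middle state entered from $x'-x$. For $\smo(\F_\wedge)$, use the strings $u_xu_{-x}\,\go\,w\,\#$ with $w$ common. Their answers have bit $1$, whereas $u_{x'}u_{-x}\,\go\,w\,\#$ requires bit $0$ when $x'\neq x$.

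It remains to treat a string single-output simulator $\HH$ of $\F_\circ$. Let $w$ be empty if $\circ=\wedge$, and a common word if $\circ=\vee$. Suppose $\HH$ has fewer than $N_\circ$ states. Apply Lemma~\ref{lem:loops} to its front and the monomials, with $E=\Poly$. Let $u$ be the string representing the identity; its sum is $0$.

Let $p$ be any state reached by $u$. The lemma gives a subgroup $\Lambda_r$ of index less than $|\Poly|$ such that $p$ is reached by $u_\lambda$ for every $\lambda\in\Lambda_r$. The group $\pi(\Lambda_r)$ cannot be zero. So there is a polynomial $x\ne0$, depending on $p$, such that $p$ is reached by strings having any prescribed multiple of $x$ as their sum.

Let $v$ be a string of transfers, let $y$ be $e_1$ plus its sum, and take a tracing of $u\,\go\,w\,v\,\#$. Apply the last paragraph to its state after $u$. The answer of this tracing must remain permitted when the sum $0$ is replaced by any multiple of $x$. If $\circ=\vee$, the bit of rule~3 is $1$ for sum $0$ and $0$ for any other sum, so the answer is not of the form $(b,*)$. In both cases, then, the answer names an index $i$. By~\eqref{eq:line}, some non-zero multiple $x'$ of $x$ has $\iota(x')=i$. With sum $x'$, the filter $\F_\circ$ is in a state $(S,i,y_i)$ before $\#$, and it permits $i$ only if $y_i\ne0$. Hence $y_i\ne0$.

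Now apply Lemma~\ref{lem:loops} to the middle of $\HH$ and the transfers, obtaining a new group $\Gamma$ and strings $v_\gamma$. Let $f(\gamma)$ be the index named on $u\,\go\,w\,v_\gamma\,\#$. This is well defined because $\HH$ is string single-output, and it is a non-zero coordinate of $e_1+\pi(\gamma)$. By part (c) of that lemma, applied to one tracing, $f$ is constant on a coset $\Lambda_r\gamma$. The index of $\Lambda_r$ is a power of $q$ smaller than $N_\circ<q^{d^2+1}$, so it is at most $q^{d^2}$. Lemma~\ref{lem:search} with $D=d^2$ gives $g\le4^{d^4}$, contradicting the choice of $g$.
\end{proof}

\begin{theorem}\label{thm:diff}
Fix $0<\eps<1$. Consider tracing-deterministic filters, possibly incomplete and with multi-output vertices, that have two observations and a number of outputs depending only on $\eps$. For these filters:
\begin{enumerate}
\item[(a)] it is \pspace-hard to distinguish profile I from profile II;
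\item[(b)] it is \pspace-hard to distinguish profile II from profile III, even when a simulator with at most $N^\eps$ states is part of the input.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $d\geq2$ with $d+6\le\eps d^2$. Apply Lemma~\ref{lem:binary} to $\F_\wedge$ and $\F_\vee$, with $C_0$ consisting of $0$, $1$ and the $O(g)$ answers. Here $M=O(q^2)$. The encoded filters have $N\ge q^{d^2}$ states. The encoded simulators of Lemma~\ref{lem:small} have $O(q^{d+5})\le q^{d+6}\le N^\eps$ states once $n$ is large. Lemmas~\ref{lem:small} and~\ref{lem:front} give the following profiles.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c}
 & common word & no common word\\\hline
$\widehat\F_\wedge$ & I & II\\
$\widehat\F_\vee$ & II & III
\end{tabular}
\end{center}
For (b), the reduction also outputs the encoding of $\HH_{\rm index}$, which simulates $\widehat\F_\vee$ in both cases. Now apply Lemma~\ref{lem:kozen}.
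\end{proof}

\section{Summary and Conclusion}

Passing from deterministic to committed filters, or from committed to unrestricted ones, can reduce $N$ states to $N^\eps$. It can also achieve nothing, and at each of the two steps it is \pspace-hard to tell which is the case. For the first step, this is already so for Moore machines with two observations and two outputs. Unless $\mathsf{P}^{\mathsf{NP}}=\pspace$, polynomial-time methods built on SAT solvers therefore cannot guarantee any saving from nondeterminism, even on highly compressible inputs.

Our results for the second step use multi-output vertices and a large number of outputs depending on $\eps$. We do not know whether they hold for incomplete vertex single-output filters, or with two outputs. All our filters also have infinite languages, so the exact complexity for finite ones is not settled here.

{\small
\begin{thebibliography}{99}

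\bibitem{auy} Aho, A.V., Ullman, J.D., Yannakakis, M.: On notions of information transfer in VLSI circuits. In: STOC (1983)

\bibitem{birget} Birget, J.-C.: Intersection and union of regular languages and state complexity. Inf. Process. Lett. 43 (1992)

\bibitem{bi} Blum, M., Impagliazzo, R.: Generic oracles and oracle classes. In: FOCS (1987)

\bibitem{cs} Chakrabarti, A., Stoeckl, M.: The element extraction problem and the cost of determinism and limited adaptivity in linear queries. arXiv:2107.05810 (2021)

\bibitem{chhk} Chalermsook, P., Heydrich, S., Holm, E., Karrenbauer, A.: Nearly tight approximability results for minimum biclique cover and partition. In: ESA (2014)

\bibitem{dhrs} \v{D}uri\v{s}, P., Hromkovi\v{c}, J., Rolim, J.D.P., Schnitger, G.: Las Vegas versus determinism for one-way communication complexity, finite automata, and polynomial-time computations. In: STACS (1997)

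\bibitem{glaister} Glaister, I., Shallit, J.: A lower bound technique for the size of nondeterministic finite automata. Inf. Process. Lett. 59 (1996)

\bibitem{gs} Gramlich, G., Schnitger, G.: Minimizing nfa's and regular expressions. J. Comput. Syst. Sci. 73 (2007)

\bibitem{gh} Gruber, H., Holzer, M.: Inapproximability of nondeterministic state and transition complexity assuming $\mathrm{P}\ne\mathrm{NP}$. In: DLT (2007)

\bibitem{ghw} Gruber, H., Holzer, M., Wolfsteiner, S.: On minimizing regular expressions without Kleene star. In: FCT (2021)

\bibitem{hopcroft} Hopcroft, J.: An $n\log n$ algorithm for minimizing states in a finite automaton. In: Theory of Machines and Computations (1971)

\bibitem{jr} Jiang, T., Ravikumar, B.: Minimal NFA problems are hard. SIAM J. Comput. 22 (1993)

\bibitem{jp} Jir\'askov\'a, G., Pighizzini, G.: Optimal simulation of self-verifying automata by deterministic automata. Inf. Comput. 209 (2011)

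\bibitem{kozen} Kozen, D.: Lower bounds for natural proof systems. In: FOCS (1977)

\bibitem{ly} Lee, D., Yannakakis, M.: Testing finite-state machines: state identification and verification. IEEE Trans. Comput. 43 (1994)

\bibitem{mp} Montague, J.S., Plemmons, R.J.: Maximal subgroups of the semigroup of relations. J. Algebra 13, 575--587 (1969)

\bibitem{okane} O'Kane, J.M., Shell, D.A.: Concise planning and filtering: hardness and algorithms. IEEE Trans. Autom. Sci. Eng. 14(4), 1666--1681 (2017)

\bibitem{setlabel} Saberifar, F.Z., Ghasemlou, S., O'Kane, J.M., Shell, D.A.: Set-labelled filters and sensor transformations. In: Robotics: Science and Systems (2016)

\bibitem{saberifar} Saberifar, F.Z., Mohades, A., Razzazi, M., O'Kane, J.M.: Combinatorial filter reduction: special cases, approximation, and fixed-parameter tractability. J. Comput. Syst. Sci. 85, 74--92 (2017)

\bibitem{tovar} Tovar, B., Cohen, F., Bobadilla, L., Czarnowski, J., LaValle, S.M.: Combinatorial filters: sensor beams, obstacles, and possible paths. ACM Trans. Sensor Netw. 10(3) (2014)

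\bibitem{cover} Zhang, Y., Shell, D.A.: Cover combinatorial filters and their minimization problem. In: Algorithmic Foundations of Robotics XIV, pp. 90--106 (2021)

\bibitem{nondet} Zhang, Y., Shell, D.A.: On nondeterminism in combinatorial filters. arXiv:2107.07111 (2021)

\bibitem{commit} Zhang, Y., Shell, D.A.: Nondeterminism subject to output commitment in combinatorial filters. arXiv:2204.00184 (2022)

\end{thebibliography}
}
\end{document}
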